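\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Rem}{\mathrm{Rem}}

\title{The Interaction Expansion of Policy Improvement:\\A Proof by One Backward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interaction expansion of Liu and Xiong writes the performance difference
between two policies as a finite sum, with one term for each number of jointly
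changed decisions. It also states that each term can be computed from returns
with an arbitrary baseline. The known proof changes measure on every
trajectory prefix, expands and reorders the resulting sums, and then converts
returns to advantages term by term. We prove the full theorem by \textbf{one
backward induction on the Bellman equations}, with no auxiliary lemma and no
change of measure on trajectories. Specifically, the sum of all interactions
satisfies a two-term recursion whose average is the recursion for the
difference of the value functions. The baseline statement follows by comparing
the coefficients of a polynomial. The same induction gives the exact truncation
error, which shortens the proof of the visit-count bound and \textbf{replaces
its series by half of the first term}.

\smallskip\noindent\textbf{Keywords:} policy improvement, interaction
expansion, backward induction, multi-agent orchestration
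\end{abstract}

\section{Introduction}
\label{sec:intro}

Policy optimization methods predict the gain of a new policy from trajectories
of the current one. The standard prediction adds one advantage-weighted term
for each decision \citep{kakade2002,schulman2015}. When several decisions of an
episode change together, as they do for an orchestrator that directs a team of
agents, this sum leaves out their joint effect.

Higher-order expansions recover what is left out. \citet{cao1998} derives a
Maclaurin series for the steady-state performance of a perturbed Markov chain.
For discounted problems, \citet{tang2020} expand the return by iterating a
resolvent identity, and \citet{gan2024} reach an expansion with a remainder by
iterating an identity for visitation distributions. Most recently,
\citet[Theorem~3.2]{liu2026} give an exact, finite \emph{interaction expansion}
for episodic problems. It is the main theorem of their paper and the basis of
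their algorithm IAPO.

Their proof is elementary, but it passes through five lemmas and two
intermediate forms of the expansion. It starts from importance sampling, which
attaches a product of ratios to each reward. The theorem instead attaches an
advantage to each set of decisions, and the proof must convert one form into
the other.

We avoid this conversion by starting from the sum in the theorem. Removing the
first step from that sum gives a recursion, and averaging the recursion over a
single action identifies its mean. The tools are classical. Treating an
off-policy estimator one step at a time follows \citet{jiang2016}, the algebra
of the inductive step is that of the usual proof of the performance difference
lemma \citep[see, e.g.,][Appendix~D.1]{ding2020}, and the mixture policies are
those of \citet{kakade2002}. Our contribution is to show that this one step
yields the whole theorem.

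\begin{itemize}
\item \textbf{A Single Induction:} We prove the expansion and the baseline
invariance of every order with the same computation. The general multi-agent
form follows by a substitution.
\item \textbf{A Shorter and Stronger Truncation Bound:} We read the exact
remainder off the induction, so only one order has to be bounded.
\end{itemize}

\section{Problem Formulation}
\label{sec:formulation}

We keep the notation of \citet{liu2026}. The main theorem needs only
Section~\ref{sec:mdp}.

\subsection{Episodic MDP}
\label{sec:mdp}

Consider a Markov decision process (MDP) with finite state and action sets and
horizon $H$. Under a policy $\pi$, the trajectory is generated by
$s_1\sim d_0$, $a_t\sim\pi_t(\cdot\mid s_t)$, and
$s_{t+1}\sim P_t(\cdot\mid s_t,a_t)$. Write $\tau_t=(s_1,a_1,\dots,s_t,a_t)$,
$G_t=\sum_{u=t}^Hr_u(s_u,a_u)$, and $J(\pi)=\E_\pi[G_1]$.

\paragraph{Values.}
Let $V_t^\pi(s)$ and $Q_t^\pi(s,a)$ be the means of $G_t$ when $\pi$ is run
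from $s$, respectively from $(s,a)$, at step $t$. Put $V_{H+1}^\pi=0$ and
$A_t^\pi=Q_t^\pi-V_t^\pi$. Then $J(\pi)=\sum_sd_0(s)V_1^\pi(s)$, and
conditioning on the next action or the next state gives the Bellman equations:
\begin{equation}
V_t^\pi(s)=\sum_a\pi_t(a\mid s)Q_t^\pi(s,a),\qquad
Q_t^\pi(s,a)=r_t(s,a)+\sum_{s'}P_t(s'\mid s,a)V_{t+1}^\pi(s').
\label{eq:bellman}
\end{equation}

\paragraph{Two policies.}
We compare a reference policy $\pi$ with a candidate $\pi'$, and call $s$
\emph{reachable} at step $t$ if $\Pr_\pi(s_t=s)>0$.

\begin{assumption}[Overlap]
\label{ass:overlap}
For some $W\ge1$, the inequality $\pi'_t(a\mid s)\le W\pi_t(a\mid s)$ holds at
all steps $t$, reachable states $s$, and actions $a$.
\end{assumption}

On a trajectory of $\pi$, and for $S\subseteq[H]=\{1,\dots,H\}$, define:
\[
\rho_t=\frac{\pi'_t(a_t\mid s_t)}{\pi_t(a_t\mid s_t)},\qquad
x_t=\rho_t-1,\qquad x_S=\prod_{t\in S}x_t,\qquad A_t=A_t^\pi(s_t,a_t).
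\]

\subsection{Agents and Orchestration}
\label{sec:agents}

With a finite set $\mathcal N$ of agents, the state $s_t$ determines the acting
agent $i_t$, which draws $a_t$ from its own policy $\pi^{i_t}$. An episode that
ends early is padded with steps that have one action, zero reward, and no
agent. At these steps $x_t=0$. Let $\alpha_i$ be the largest total variation
distance between $\pi'^i(\cdot\mid s)$ and $\pi^i(\cdot\mid s)$ over the states
of agent $i$.

In the \emph{orchestration MDP}, agent $0$ makes at most $K$ calls to workers
and then stops. Each call is followed by one step of the called worker, so
$H=2K+1$ and agent $0$ acts only at odd steps. Calling worker $j$ has reward
$-\lambda c_j\le0$, a worker step has reward $0$, and stopping has a reward in
$[0,1]$. Hence every $G_t$ lies in $[1-\bar G,1]$, where
$\bar G=1+\lambda K\max_jc_j$.

\section{The Backward Recursion}
\label{sec:results}

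One recursion gives both the expansion (Section~\ref{sec:expansion}) and the
error of truncating it (Section~\ref{sec:truncation}). The proofs are in
Appendices~\ref{app:expansion} and~\ref{app:visit}.

\subsection{A Recursive View of Interactions}
\label{sec:expansion}

Let the \emph{credit} $C_t$ be either $A_t$ for all $t$, or $G_t-b(s_t)$ for
all $t$, where $b$ is a function of the state. Collect the interactions among
steps $t,\dots,H$ in one sum:
\[
D_t=\sum_{\varnothing\ne S\subseteq\{t,\dots,H\}}x_S\,C_{\max S},\qquad D_{H+1}=0.
\]
The set $\{t\}$ contributes $x_tC_t$, the sets without $t$ contribute
$D_{t+1}$, and the remaining sets contribute $x_tD_{t+1}$. Therefore, on every
trajectory:
\begin{equation}
D_t=(\rho_t-1)\,C_t+\rho_t\,D_{t+1}.
\label{eq:recursion}
\end{equation}
This is a sampled form of the identity
$\pi'Q^{\pi'}-\pi Q^\pi=(\pi'-\pi)Q^\pi+\pi'(Q^{\pi'}-Q^\pi)$. Averaging it
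proves the main theorem.

\begin{theorem}[Interaction expansion; \citealp{liu2026}]
\label{thm:expansion}
Let Assumption~\ref{ass:overlap} hold, and define:
\[
J^{(m)}=\E_\pi\Big[\sum_{1\le t_1<\dots<t_m\le H}
(\rho_{t_1}-1)\cdots(\rho_{t_m}-1)\,A_{t_m}^\pi(s_{t_m},a_{t_m})\Big].
\]
Then $J(\pi')-J(\pi)=\sum_{m=1}^HJ^{(m)}$. For every bounded $b$ and every $m$,
writing $G_{t_m}-b(s_{t_m})$ in place of the advantage gives the same value of
$J^{(m)}$.
\end{theorem}

The theorem holds in any finite episodic MDP, whichever agents are updated. Its
refinement by acting agents is Corollary~\ref{cor:general}.

\subsection{Truncation Error}
\label{sec:truncation}

For an integer $r\ge1$, let $\Rem_r=J(\pi')-J(\pi)-\sum_{m=1}^rJ^{(m)}$. The
omitted orders add up to a single term of order $r+1$, in which the action
value of $\pi'$ replaces that of $\pi$.

\begin{proposition}[Exact remainder]
\label{prop:remainder}
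Under Assumption~\ref{ass:overlap}, for every bounded $b$, and with $t=\max T$
in each summand:
\[
\Rem_r=\sum_{T\subseteq[H]:\,|T|=r+1}
\E_\pi\Big[x_T\big(Q_t^{\pi'}(s_t,a_t)-b(s_t)\big)\Big].
\]
\end{proposition}

\begin{theorem}[One-term visit-count bound]
\label{thm:visit}
In the orchestration MDP, let Assumption~\ref{ass:overlap} hold and let $\pi'$
change only agent $0$. With $\beta=2(K+1)\alpha_0$:
\[
|\Rem_r|\le\frac{\bar G}{2}\binom{K+1}{r+1}(2\alpha_0)^{r+1}
\le\frac{\bar G}{2}\,\frac{\beta^{r+1}}{(r+1)!}.
\]
\end{theorem}

This implies the bound $\bar G\sum_{m>r}\beta^m/m!$ of
\citet[Theorem~3.4]{liu2026}. For $r=2$, $K+1=5$, and $\alpha_0\le1/4$, it gives
$\frac58\bar G$, whereas the truncation penalty of IAPO in this case is
$\frac{51}{32}\bar G$. Appendix~\ref{app:several} treats jointly updated agents.

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

\paragraph{The original proof.}
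\citet[Appendix~B]{liu2026} prepare five lemmas, on the trajectory law, value
functions, reweighting, centering, and expanding a product. The reweighting and
product lemmas each need an induction. They then expand the weight of every
reward, exchange the sums over rewards and sets, and make two conditioning
arguments for each set. Our proof keeps the Bellman equations, one split of a
family of sets, and the fact that probabilities sum to one. It has no formula
for the trajectory law, no reweighting of prefixes, and no exchange of sums.
It also never converts a return into an advantage within a term: the two
versions of $J^{(m)}$ agree because they are coefficients of the same
polynomial.

\paragraph{Other routes.}
The performance difference lemma and per-step importance sampling together give
$J(\pi')-J(\pi)=\E_\pi[\sum_t\rho_1\cdots\rho_tA_t]$, which appears in
discounted form in \citet{tomczak2019}. One can reach
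Theorem~\ref{thm:expansion} from there by centering the last ratio, expanding
the others, and treating baselines separately. Our induction is the size of the
usual proof of the performance difference lemma, which is only the first stage
of that route. The discounted derivation of \citet{tang2020} iterates a matrix
identity, translates each power into an expectation, and introduces advantages
in a further theorem.

\appendix

\section{Proof of Theorem~\ref{thm:expansion} (Interaction Expansion)}
\label{app:expansion}

\subsection{The Induction}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
By the definition of $Q^\pi$, either credit satisfies
$\E_\pi[C_t\mid s_t,a_t]=Q_t^\pi(s_t,a_t)-b_t(s_t)$, with $b_t=V_t^\pi$ or
$b_t=b$. We show by backward induction that, at every reachable $s$:
\begin{equation}
\E_\pi[D_t\mid s_t=s]=V_t^{\pi'}(s)-V_t^\pi(s).
\label{eq:claim}
\end{equation}
Both sides vanish at $t=H+1$. Assume \eqref{eq:claim} at $t+1$. Since $D_{t+1}$
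depends only on the steps after $t$, the Markov property and
\eqref{eq:bellman} give:
\begin{equation}
\E_\pi[D_{t+1}\mid\tau_t]
=\sum_{s'}P_t(s'\mid s_t,a_t)\big(V_{t+1}^{\pi'}-V_{t+1}^\pi\big)(s')
=\big(Q_t^{\pi'}-Q_t^\pi\big)(s_t,a_t).
\label{eq:q}
\end{equation}
Now average \eqref{eq:recursion} over $a_t$. Omitting the arguments $s$ and $a$:
\[
\E_\pi[D_t\mid s_t=s]
\overset{(a)}{=}\sum_a(\pi'_t-\pi_t)(Q_t^\pi-b_t)+\sum_a\pi'_t\,(Q_t^{\pi'}-Q_t^\pi)
\overset{(b)}{=}\sum_a\pi'_tQ_t^{\pi'}-\sum_a\pi_tQ_t^\pi,
\]
where (a) uses $\pi_t\rho_t=\pi'_t$, the actions with $\pi_t=0$ contributing
nothing by overlap, and (b) uses $\sum_a(\pi'_t-\pi_t)=0$. By
\eqref{eq:bellman}, this is \eqref{eq:claim} at $t$. Averaging over $s_1$ gives
$J(\pi')-J(\pi)=\E_\pi[D_1]$.

Apply this identity to the candidate $\pi_\omega=\pi+\omega(\pi'-\pi)$ with
$\omega\in[0,1]$. It satisfies overlap and has $\omega x_t$ in place of $x_t$,
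so:
\[
J(\pi_\omega)-J(\pi)=\sum_{m=1}^H\omega^m\,\E_\pi\Big[\sum_{|S|=m}x_S\,C_{\max S}\Big].
\]
Taking $\omega=1$ and $C_t=A_t$ gives the expansion. The left side does not
depend on the choice of credit, so neither does any coefficient of the
polynomial on the right.
\end{proof}

\subsection{The General Form}

For $S\subseteq[H]$, let $\bk(S)$ have entries $k_i(S)=|\{t\in S:i_t=i\}|$, and
let $\mathbf e_i$ be the unit vector of agent $i$. For $\bk\ne\mathbf0$, put
$|\bk|=\sum_ik_i$ and define:
\[
J_\bk=\E_\pi\Big[\sum_{S:\,\bk(S)=\bk}x_SA_{\max S}\Big],\quad
L_i=\E_\pi\Big[\sum_{t:\,i_t=i}x_tA_t\Big],\quad
I_{i\to i'}=\E_\pi\Big[\sum_{\substack{u<t\\ i_u=i,\ i_t=i'}}x_ux_tA_t\Big].
\]
The next statement is Theorem~B.6 of \citet{liu2026}.

\begin{corollary}[Expansion by agents]
\label{cor:general}
Under Assumption~\ref{ass:overlap}:
\begin{enumerate}
\item[(i)] $J(\pi')-J(\pi)=\sum_{\bk\ne\mathbf0}J_\bk$.
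\item[(ii)] If $\omega\in[0,1]^{\mathcal N}$ and agent $i$ plays
$\pi^i+\omega_i(\pi'^i-\pi^i)$ under $\pi_\omega$, then
$J(\pi_\omega)-J(\pi)=\sum_{\bk\ne\mathbf0}J_\bk\prod_i\omega_i^{k_i}$.
\item[(iii)] Any credit $G_t-b(s_t)$ in place of $A_t$ gives the same $J_\bk$.
\item[(iv)] $J_\bk=0$ unless some trajectory of $\pi$ has a set of steps with
counts $\bk$, all taken by changed agents.
\item[(v)] $J_{\mathbf e_i}=L_i$, $J_{2\mathbf e_i}=I_{i\to i}$, and, for
$i\ne i'$, $J_{\mathbf e_i+\mathbf e_{i'}}=I_{i\to i'}+I_{i'\to i}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Sets with a padding step have $x_S=0$ and can be dropped. For the others,
passing from $\pi'$ to $\pi_\omega$ multiplies $x_S$ by
$\prod_i\omega_i^{k_i(S)}$. The identity $J(\pi')-J(\pi)=\E_\pi[D_1]$, applied
to $\pi_\omega$, therefore gives (ii) for either credit. Setting every
$\omega_i=1$ gives (i), and comparing coefficients gives (iii). Item (iv) holds
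because $x_t=0$ at the steps of an unchanged agent. Item (v) is the definition
of $J_\bk$ for sets of one or two steps.
\end{proof}

\begin{remark}[Relation to doubly robust evaluation]
For $C_t=G_t-b(s_t)$, the recursion \eqref{eq:recursion} says that
$Y_t=G_t+D_t$, with $Y_{H+1}=0$, satisfies
$Y_t=b(s_t)+\rho_t\big(r_t(s_t,a_t)+Y_{t+1}-b(s_t)\big)$. This is the doubly
robust recursion of \citet{jiang2016} with an action-independent value model,
and \eqref{eq:claim} is then its known unbiasedness. The interaction terms are
the means of the homogeneous parts of this estimator in $x_1,\dots,x_H$.
\end{remark}

\section{Proof of Theorem~\ref{thm:visit} (Visit-Count Bound)}
\label{app:visit}

\subsection{The Remainder and Its Bound}

\begin{proof}[Proof of Proposition~\ref{prop:remainder}]
Take $C_t=G_t-b(s_t)$. By Theorem~\ref{thm:expansion},
$\Rem_r=\sum_{|S|>r}\E_\pi[x_SC_{\max S}]$. The sets $S$ whose $r+1$ smallest
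elements form a given set $T$ together contribute $x_T(C_t+D_{t+1})$, where
$t=\max T$. The factor $x_T$ is a function of $\tau_t$, and \eqref{eq:q} gives
$\E_\pi[C_t+D_{t+1}\mid\tau_t]=Q_t^{\pi'}(s_t,a_t)-b(s_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:visit}]
Use Proposition~\ref{prop:remainder} with $b=1-\bar G/2$, so that
$|Q_t^{\pi'}-b|\le\bar G/2$. Only the $\binom{K+1}{r+1}$ sets of odd steps can
have $x_T\ne0$. At every step:
\begin{equation}
\E_\pi\big[|x_t|\,\big|\,\tau_{t-1},s_t\big]
=\sum_a\big|\pi'_t(a\mid s_t)-\pi_t(a\mid s_t)\big|,
\label{eq:tv}
\end{equation}
which is at most $2\alpha_0$. Removing the factors of $x_T$ from last to first
gives $\E_\pi|x_T|\le(2\alpha_0)^{r+1}$, and hence the first inequality. The
second uses $\binom nm\le n^m/m!$.
\end{proof}

\begin{remark}[Relation to discounted remainders]
Exact remainders are known for discounted MDPs, at first order
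\citep{tomczak2019} and at every order (\citealp[Theorem~1]{tang2020};
\citealp[Theorem~3.2]{gan2024}). \citet{gan2024} also bound theirs by a single
term. Proposition~\ref{prop:remainder} is the episodic counterpart.
\end{remark}

\subsection{Several Updated Agents}
\label{app:several}

In a general multi-agent MDP, suppose that $|r_u|\le\bar r_u$ and that
$\sum_u|r_u(s_u,a_u)|\le\bar G$ on every trajectory. Let $n_{i,u}$ be the
largest number of steps that agent $i$ takes among the first $u$ steps of a
trajectory of $\pi$. With $0^0=1$, define:
\[
B_u(\bk)=\prod_i\binom{n_{i,u}}{k_i}(2\alpha_i)^{k_i},\qquad
M(\bk)=\min\Big\{\sum_{u=1}^H\bar r_uB_u(\bk),\ \bar G\,B_H(\bk)\Big\}.
\]
The following result contains Theorem~D.2 of \citet{liu2026}, whose tail bound
sums over all $|\bk|>r$. A direct count replaces their induction with Pascal's
rule.

\begin{theorem}[One-term visit-count bound, general form]
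Under Assumption~\ref{ass:overlap}, $|J_\bk|\le M(\bk)$ for every
$\bk\ne\mathbf0$, and:
\[
|\Rem_r|\le\sum_{|\bk|=r+1}M(\bk)
\le\frac{\bar G}{(r+1)!}\Big(2\sum_in_{i,H}\,\alpha_i\Big)^{r+1}.
\]
\end{theorem}

\begin{proof}
We first show that, for every $u\in[H]$:
\begin{equation}
\E_\pi\Big[\sum_{S\subseteq[u]:\,\bk(S)=\bk}|x_S|\Big]\le B_u(\bk).
\label{eq:count}
\end{equation}
Drop the sets with a padding step. We may assume that $\alpha_i>0$ whenever
$k_i>0$, since otherwise the left side is zero. Give the $j$-th step of agent
$i$ the label $(i,j)$. The label of step $t$ is a function of
$(\tau_{t-1},s_t)$. On each trajectory, a set $S$ in \eqref{eq:count} is
determined by its set $\mathcal L$ of labels, and $\mathcal L$ belongs to a
fixed family of $\prod_i\binom{n_{i,u}}{k_i}$ sets.

Fix $\mathcal L$. Put $y_t=|x_t|/(2\alpha_{i_t})$ if step $t$ has a label in
$\mathcal L$, and $y_t=1$ otherwise. By \eqref{eq:tv},
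$\E_\pi[y_t\mid\tau_{t-1},s_t]\le1$, so $\E_\pi[y_1\cdots y_u]\le1$. The term of
\eqref{eq:count} with labels $\mathcal L$ is either absent or equal to
$y_1\cdots y_u\prod_i(2\alpha_i)^{k_i}$. Summing over $\mathcal L$ proves
\eqref{eq:count}.

Let $F_t$ be $G_t$ for all $t$, or $Q_t^{\pi'}(s_t,a_t)$ for all $t$. In both
cases, $|F_t|\le\bar G$ and $|F_t|\le\sum_{u\ge t}\bar r_u$. Since $u\ge\max S$
exactly when $S\subseteq[u]$, \eqref{eq:count} gives:
\[
\E_\pi\Big[\sum_{S:\,\bk(S)=\bk}|x_SF_{\max S}|\Big]\le M(\bk).
\]
The first choice bounds $|J_\bk|$, by Corollary~\ref{cor:general}(iii). The
second, summed over $|\bk|=r+1$, bounds $|\Rem_r|$, by
Proposition~\ref{prop:remainder} with $b=0$. The last inequality of the theorem
follows from $\binom nk\le n^k/k!$ and the multinomial theorem.
\end{proof}

\end{document}
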